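# A Sharp Threshold for Two-Step Frontier Estimation under Independent Efficiency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two-step methods estimate a production frontier by fitting a mean regression and rescaling it. We determine the cost of the rescaling when nearly efficient firms are scarce. The frontier has Hölder smoothness $s$, and the $p$ inputs have a density bounded above and below on a cube. The efficiency score has an unknown law and lies within $t$ of one with conditional probability at least $ct^a$, where $a>2$ and $c$ is a small constant.

If efficiency is independent of the inputs, the pointwise minimax rate changes at $a^*=2+p/(4s)$. For $a<a^*$ it is the regression rate $n^{-s/(2s+p)}$, attained by a new estimator built from pairs of neighbouring residuals. For $a>a^*$ it is $(\log n/n)^{s/(2s+p)}+n^{-1/a}$, although the smoothness is known and the loss is taken at a single point. If independence is relaxed to constancy of any fixed number of conditional moments, the slower rate is minimax for every $a>2$. The independent case with $a=a^*$ is left open.

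Keywords: *corrected least squares, endpoint estimation, Laplace transform, minimax lower bound, phase transition.*

## 1. INTRODUCTION

A production frontier $\rho(\mathbf x)$ is the largest output obtainable from inputs $\mathbf x\in\mathbb R_+^p$. In the deterministic approach one observes $n$ firms with outputs $Y_i=\rho(\mathbf X_i)R_i$, where the efficiency scores $R_i\in[0,1]$ are hidden. The difficulty of estimating $\rho$ depends on its smoothness $s$ and on the supply of nearly efficient firms. We measure this supply by an exponent $a$ such that $P(R\ge 1-t\mid\mathbf X)\ge ct^a$.

Estimators based on local extremes have the rate $n^{-s/(as+p)}$. See Härdle et al. (1995), Hall and Van Keilegom (2009) and Jirak et al. (2014) for various ranges of $s$ and $p$. For $a>2$ this is slower than the rate of mean regression, and Jirak et al. (2014) show that it is unavoidable when the error law may vary with the input.

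Homogeneity of efficiency changes the problem. Martins-Filho and Yao (2007) assume that $R$ has constant conditional mean and variance. Chen, Torrent and Ziegelmann (2023), hereafter CTZ, keep only the constant mean. They fit $E(Y\mid\mathbf X)$ and rescale the fit by the largest ratio of observed to fitted output. Their theory takes $a=2$ and $s>2$, and includes a lower bound of order $(n\log n)^{-s/(2s+p)}$ for the root mean squared error. They also remark that a weaker tail condition would in general slow down estimation. This raises three questions.

(i) What exactly is lost when $a>2$?

(ii) A largest ratio inherits the uniform error of the fit, which contains a logarithm. Can another rescaling avoid it?

(iii) Does the relaxation from independence to constant moments cost anything?

To state the answers, write

$$\delta_n=n^{-s/(2s+p)},\qquad \Delta_n=(\log n/n)^{s/(2s+p)},\qquad a^*=2+\frac p{4s}.$$

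Under the assumptions of Section 3.1, with a sufficiently small tail constant, the pointwise minimax rates are as follows.

| | $2<a<a^*$ | $a^*<a\le 2+p/s$ | $a>2+p/s$ |
|---|---|---|---|
| Efficiency independent of inputs | $\delta_n$ | $\Delta_n$ | $n^{-1/a}$ |
| A fixed number of constant moments | $\Delta_n$ | $\Delta_n$ | $n^{-1/a}$ |

Our main contribution is the transition in the first row. Below $a^*$, a new rescaling removes the logarithm. Above $a^*$, no estimator improves on the rate of the largest ratio. The second row shows that no fixed number of moment conditions can replace independence.

Three lines of earlier work are closest to ours. First, Hall and Van Keilegom (2009) single out $a\ge2$ with a common unknown error law as a difficult case, and their optimality theorem covers $a<2$. We know of no earlier result identifying $a^*$.

Second, Goldenshluger and Tsybakov (2004) and Brunel et al. (2021) estimate endpoints and supports under additive noise. Here the noise is the regression error, which neighbouring firms share. Our lower bounds use moment matching and polynomial extrapolation in the spirit of Lepski et al. (1999) and Wu and Yang (2019), but must also control this dependence.

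Third, our estimator combines the high powers of Girard and Jacob (2008) with the repeated-measurement idea of Kotlarski (1967) and Li and Vuong (1998). The usual inversion divides by a transform, which may vanish in our setting. We use instead a cross-relation, as in blind channel identification (Xu et al., 1995), and a bound on logarithmic derivatives of Nevanlinna's type. Such bounds also appear in phase retrieval (Grohs and Rathmair, 2019).

Section 2 describes the estimators, Section 3 states the results and Section 4 concludes. The proofs are in the supplementary materials.

## 2. TWO-STEP FRONTIER ESTIMATION FROM PAIRS

### 2.1. The model

Let $Y_i=\rho(\mathbf X_i)R_i$ with $\mathbf X_i\in\Theta=[1,2]^p$ and $E(R_i\mid\mathbf X_i)=\mu_R$. The regression function is $m=\mu_R\rho$, so a frontier estimator can be formed from estimators of $m$ and $\mu_R$. There are no outliers. Throughout, $\ell=\log n$.

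### 2.2. The estimation procedures

*2.2.1. Rescaling by the largest ratio.* Divide $\Theta$ into cubes of side $h$. On each cube, let $\tilde m$ be the least squares polynomial of degree $\lceil s\rceil-1$. Following CTZ, put

$$\tilde\mu_R=\Big\{\max_i Y_i/\tilde m(\mathbf X_i)\Big\}^{-1},\qquad \tilde\rho=\tilde m/\tilde\mu_R.\tag{2.1}$$

*2.2.2. Rescaling by pairs.* Split the sample in two. As only constants are affected, we write $n$ for the size of each half. Compute (2.1) from the first half with $h\asymp n^{-1/(2s+p)}$. With $d_n=\ell\delta_n$, form in the second half

$$W_i=-\frac1{d_n}\log\frac{Y_i}{\tilde\rho(\mathbf X_i)}=U_i+v(\mathbf X_i),\qquad U_i=-\frac{\log R_i}{d_n},\qquad v=\frac1{d_n}\log\frac{\tilde\rho}{\rho}.$$

We shall estimate an average of $v$ by a statistic $\hat\vartheta$, truncate it to $[-1,1]$, and set

$$\hat\mu_R=\tilde\mu_R\exp(d_n\hat\vartheta),\qquad \hat\rho=\tilde m/\hat\mu_R.\tag{2.2}$$

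Cut each cube into $\lceil\ell^{2/\min(s,1)}\rceil^p$ equal cubic cells, giving $J$ cells in all. Write $\mathbf x\sim\mathbf x'$ for points in the same cell. Let $T(\mathbf x)$ be the average of $e^{-W_i/2}$ over the $i$ with $\mathbf X_i\sim\mathbf x$. There are two branches.

*Dense branch.* If $\min_{\mathbf x}T(\mathbf x)\ge\ell^3J/n$, put $\hat v=-2\log T$ and

$$\hat\vartheta=\min_i\{W_i-\hat v(\mathbf X_i)\}+\int_\Theta\hat v .$$

*Sparse branch.* Otherwise compute, for $j=0,1$ and complex $z$ with $\Re z=1$,

$$\hat A_j(z)=\frac J{n(n-1)}\sum_{i\ne i'}1\{\mathbf X_i\sim\mathbf X_{i'}\}\,W_i^j\,e^{-zW_i-\bar zW_{i'}},$$

where terms with an infinite $W$ are zero. Let $z_0=\ell^2$. Let $\omega$ be the law on the line $\Re z=1$ under which $\Im z$ is centred Cauchy with scale $z_0-1$.

A *candidate* is a pair $(F,\pi)$ with the following properties.

- $F$ is a sub-probability measure on $[0,\infty)$ whose transform $\mathcal L(z)=\int e^{-zu}F(du)$ satisfies $\mathcal L(z_0)\ge\delta_n^{a^*}e^{\sqrt\ell}$.
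- $\pi$ is a measure on $\{(v,v')\in[-1,1]^2:|v-v'|\le1/z_0\}$ with total mass in $[1,\ell]$.

For each candidate define

$$Q_j(z)=\iint(u+v)^je^{-z(u+v-v')-2v'}F(du)\,\pi(dv,dv'),\qquad A_j=\overline{\mathcal L}\,Q_j,\qquad \vartheta=\frac{Q_1(z_0)}{Q_0(z_0)}.$$

Choose a candidate that minimizes

$$\|\hat A-A\|=\Big(\sum_{j=0}^1\int|\hat A_j-A_j|^2d\omega\Big)^{1/2}$$

up to an error $\delta_n^{2a^*}$, and let $\hat\vartheta$ be its value of $\vartheta$. Since $L^2(\omega)$ is separable, the choice can be made measurably from a fixed countable set.

Final estimates of $\rho$ and $\mu_R$ are truncated to $[0,\ell]$ and $[0,1]$ respectively, and are set to one if undefined. The procedure uses only $s$ and $p$. We make no claim about its computational cost or its behaviour in small samples.

## 3. THEORY

### 3.1. General assumptions

Fix $s,L,a,c_R>0$, $B>1$ and $k\in\{1,2,\dots,\infty\}$.

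**Assumption A1.** The pairs $(\mathbf X_i,R_i)$ are i.i.d., $Y_i=\rho(\mathbf X_i)R_i$, and $\mathbf X$ has a density on $\Theta$ with $1/B\le f_{\mathbf X}\le B$.

**Assumption A2.** $0\le R\le1$, and $P(R\ge1-t\mid\mathbf X=\mathbf x)\ge c_Rt^a$ for all $t\in[0,1]$ and $\mathbf x\in\Theta$.

**Assumption A3.** $1/B\le\rho\le B$. The derivatives of $\rho$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption A4.** If $k<\infty$, then $E(R^j\mid\mathbf X=\mathbf x)$ does not depend on $\mathbf x$ for $j=1,\dots,k$. If $k=\infty$, then $R$ is independent of $\mathbf X$.

The tail condition of CTZ implies A2 with $a=2$. Like theirs, our condition bounds the tail from one side only. Their moment condition is $k=1$, and that of Martins-Filho and Yao (2007) is $k=2$.

Let $\Psi(a,k)$ be the class of models satisfying A1–A4. For a fixed interior point $\mathbf x_0$, define

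$$\mathcal R_n(a,k)=\inf_{\check\rho}\sup_{\Psi(a,k)}\big[E\{\check\rho(\mathbf x_0)-\rho(\mathbf x_0)\}^2\big]^{1/2}.$$

All bounds below hold for sufficiently large $n$, with positive constants $c,C$ that depend only on the class and $\mathbf x_0$.

### 3.2. Upper bounds

The first result is the argument of CTZ, written for general $a$. We claim no novelty for it.

**PROPOSITION 3.1.** *Under A1–A4, the estimator (2.1) with $h\asymp(\ell/n)^{1/(2s+p)}$ satisfies*
$$E\{\tilde\rho(\mathbf x_0)-\rho(\mathbf x_0)\}^2\le C(\Delta_n+n^{-1/a})^2.$$

Under independence, pairs remove the logarithm up to $a^*$.

**THEOREM 3.1.** *Suppose that A1–A4 hold with $k=\infty$ and $0<a<a^*$. Then the estimators (2.2) satisfy*
$$E(\hat\mu_R-\mu_R)^2+E\{\hat\rho(\mathbf x_0)-\rho(\mathbf x_0)\}^2\le C\delta_n^2 .$$

### 3.3. Minimax lower bounds

In the following results, $c_*(a)>0$ is a constant depending only on $a$.

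**THEOREM 3.2.** *If $a>a^*$ and $c_R\le c_*(a)$, then $\mathcal R_n(a,\infty)\ge c\Delta_n$. The same bound holds for estimating $\mu_R$.*

Thus the single number $\mu_R$ is at least as hard to estimate as the whole regression function in the supremum norm. Without independence, this happens as soon as $a>2$.

**THEOREM 3.3.** *If $k<\infty$ is fixed, $a>2$ and $c_R\le c_*(a)$, then $\mathcal R_n(a,k)\ge c\Delta_n$. The same bound holds for estimating $\mu_R$.*

Both constructions have uniform inputs. They also satisfy the density form of the tail condition used by CTZ, namely $f_{R\mid\mathbf X}(1-t)\ge ct^{a-1}$ for $0<t\le1/2$.

**COROLLARY 3.1.** *Let $a>2$ and $c_R\le c_*(a)$. Then*
$$\mathcal R_n(a,\infty)\asymp\begin{cases}\delta_n,&a<a^*,\\ \Delta_n+n^{-1/a},&a>a^*,\end{cases}$$
*and $\mathcal R_n(a,k)\asymp\Delta_n+n^{-1/a}$ for each fixed $k<\infty$. If $s\ge2$, these rates are unchanged when $\rho$ is also known to be increasing and concave.*

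### 3.4. A comparison between independence and constant moments

The following heuristic explains the value of $a^*$. It is not used in the proofs.

There are about $N=\delta_n^{-p/s}$ cubes, each containing about $\delta_n^{-2}$ firms. The expected number of firms per cube within $\delta_n$ of the frontier may be as small as $\lambda=\delta_n^{a-2}$. One such firm looks like a less efficient firm in a cube where the fit is too low. Two neighbouring firms share the error of the fit, so their difference is free of it. Independence allows these differences to be pooled over cubes.

The informative pairs occur at rate $\lambda^2$ per cube, against a background that can be of order one. They can be detected when $N\lambda^2\gg\sqrt N$, that is, when $a<a^*$. A much larger background does not hide them better, because it improves the fit itself. The dense branch exploits this.

## 4. CONCLUSION

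For $a>2$, the largest-ratio rescaling of CTZ is rate optimal under any fixed number of constant moments. Under independence it remains optimal for $a>2+p/(4s)$, while below that value the regression rate is attainable.

At $a=a^*$ under independence, our arguments only place the risk between constant multiples of $\delta_n$ and $\Delta_n$. We have not treated outliers, unknown smoothness, or classes that prescribe a two-sided expansion of the tail.

## REFERENCES

Brunel, V.-E., J. M. Klusowski and D. Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli 27*.

Chen, Y., H. S. Torrent and F. A. Ziegelmann (2023). Robust nonparametric frontier estimation in two steps. *Econometric Reviews 42*.

Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.

Girard, S. and P. Jacob (2008). Frontier estimation via kernel regression on high power-transformed data. *Journal of Multivariate Analysis 99*.

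Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters 68*.

Grohs, P. and M. Rathmair (2019). Stable Gabor phase retrieval and spectral clustering. *Communications on Pure and Applied Mathematics 72*.

Hall, P. and I. Van Keilegom (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli 15*.

Härdle, W., B. U. Park and A. B. Tsybakov (1995). Estimation of non-sharp support boundaries. *Journal of Multivariate Analysis 55*.

Jirak, M., A. Meister and M. Reiß (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics 42*.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics 20*.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*.

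Li, T. and Q. Vuong (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis 65*.

Martins-Filho, C. and F. Yao (2007). Nonparametric frontier estimation via local linear regression. *Journal of Econometrics 141*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics 47*.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing 43*.

# Supplementary Materials

## S1. PROOFS

### Proof of Proposition 3.1

Let $h$ be either of the two bandwidths used above. Put $r_n=h^s+\{\ell/(nh^p)\}^{1/2}$ and $\xi=\log(\tilde m/m)$. We claim that there is an event $\mathcal A$ of probability $1-O(n^{-2})$ on which, for $\mathbf x,\mathbf x'$ in a common cube,

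$$|\xi(\mathbf x)|\le Cr_n,\qquad|\xi(\mathbf x)-\xi(\mathbf x')|\le Cr_n(\|\mathbf x-\mathbf x'\|/h)^{\min(s,1)},\tag{S1}$$

and for which

$$\sup_{\mathbf x}E\{\xi^2(\mathbf x)1_{\mathcal A}\}\le C\{h^{2s}+(nh^p)^{-1}\}.\tag{S2}$$

Rescale each cube to unit size. By Bernstein's inequality, with probability $1-O(n^{-2})$ all the Gram matrices have eigenvalues of order $nh^p$. Condition on such a design, and let $P$ be the Taylor polynomial of $m$ on a cube.

Each coefficient of $\tilde m-P$ is a linear form in the $Y_i-P(\mathbf X_i)$, with $O(nh^p)$ weights of size $O(1/(nh^p))$. Its mean is $O(h^s)$ and its variance is $O(1/(nh^p))$. By Hoeffding's inequality, all coefficients are $O(r_n)$ with probability $1-O(n^{-2})$.

The remainder $m-P$ obeys both bounds in (S1) with $h^s$ in place of $r_n$. Hence (S1) and (S2) hold for $\tilde m-m$. They transfer to $\xi$, because $m$ is Hölder of order $\min(s,1)$ and A2 gives $m\ge c_R/\{B(a+1)\}$.

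Finally,

$$\tilde\rho(\mathbf x)/\rho(\mathbf x)=e^{\xi(\mathbf x)}\max_iR_ie^{-\xi(\mathbf X_i)},\qquad P(1-\max_iR_i>t)\le e^{-c_Rnt^a}.\tag{S3}$$

The proposition follows, since $r_n\asymp\Delta_n$ and the complement of $\mathcal A$ contributes $O(\ell^2n^{-2})$. □

### Two lemmas on Laplace transforms

The measure $\omega$ is harmonic measure for $\{\Re z>1\}$ at $z_0$. We use two classical facts (Garnett, 2007, Chapter II).

First, if $V$ is bounded and analytic on $\{\Re z>1/2\}$, then

$$\log|V(z_0)|\le\int\log|V|\,d\omega.\tag{S4}$$

Second, an analytic function on $\{\Re z>0\}$ that is bounded by one and not identically zero equals $e^{-H}\prod_\zeta b_\zeta$, with $H$ analytic and $\Re H\ge0$. The product runs over its zeros, and $b_\zeta(z)$ is a unimodular constant times $(z-\zeta)/(z+\bar\zeta)$.

**LEMMA S1.** *For every candidate, $\int|\mathcal L'/\mathcal L|^{1/2}d\omega\le C\ell$.*

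*Proof.* By (S4),
$$\int\log(1/|\mathcal L|)\,d\omega\le\log\{1/\mathcal L(z_0)\}\le C\ell .$$
Factorize $\mathcal L$ as above and let $\Re z=1$. The Schwarz–Pick inequality gives $|H'|\le\Re H$. Also,

$$\Big|\frac{b_\zeta'}{b_\zeta}\Big|=\frac{2\Re\zeta}{|z-\zeta||z+\bar\zeta|},\qquad \log\frac1{|b_\zeta|}\ge\frac{1-|b_\zeta|^2}2=\frac{2\Re\zeta}{|z+\bar\zeta|^2},\qquad |z+\bar\zeta|\le|z-\zeta|+2 .$$

Therefore

$$|\mathcal L'/\mathcal L|\le9\log(1/|\mathcal L|)+\sum_{\zeta:\,|z-\zeta|<1/4}\frac2{|z-\zeta|}.$$

For a zero within $1/4$ of the line, let $I_\zeta$ be the segment of the line where $|\Im(z-\zeta)|\le1/4$. On $I_\zeta$ we have $|b_\zeta|\le1/2$, and the density of $\omega$ varies by a bounded factor. Thus

$$\int_{I_\zeta}|z-\zeta|^{-1/2}d\omega\le C\omega(I_\zeta)\le C\int\log(1/|b_\zeta|)\,d\omega .$$

The right-hand sides sum to at most $C\ell$. Subadditivity of the square root completes the proof. □

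**LEMMA S2.** *Any two candidates $(F,\pi)$ and $(F^\circ,\pi^\circ)$ satisfy*
$$|\vartheta-\vartheta^\circ|\,\mathcal L(z_0)\,\mathcal L^\circ(z_0)\le C\ell^3\|A-A^\circ\| .$$

*Proof.* Let $V=Q_1Q_0^\circ-Q_0Q_1^\circ$. Since $|v-v'|\le1/z_0$, the function $e^{-2z/z_0}V(z)$ is bounded on $\{\Re z>1/2\}$. Also $Q_0(z_0)\ge e^{-3}\mathcal L(z_0)$. By (S4),

$$e^{-6}|\vartheta-\vartheta^\circ|\,\mathcal L(z_0)\mathcal L^\circ(z_0)\le|V(z_0)|\le\exp\Big(2+\int\log|V|\,d\omega\Big).$$

On the line, put $D=|A_0-A_0^\circ|+|A_1-A_1^\circ|$. Because $A_1^\circ Q_0^\circ=A_0^\circ Q_1^\circ$,

$$\overline{\mathcal L}\,V=(A_1-A_1^\circ)Q_0^\circ-(A_0-A_0^\circ)Q_1^\circ .$$

Integrating first over $u$ in the definition of $Q_j^\circ$ gives $|Q_j^\circ|\le C\ell(|\mathcal L^\circ|+|\mathcal L^{\circ\prime}|)$. Hence
$$|\mathcal L||V|\le C\ell D(|\mathcal L^\circ|+|\mathcal L^{\circ\prime}|).$$
Multiply this by the same inequality with the candidates exchanged. Away from the isolated zeros of $\mathcal L\mathcal L^\circ$, we obtain

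$$|V|\le C\ell D\,(1+|\mathcal L'/\mathcal L|^{1/2})(1+|\mathcal L^{\circ\prime}/\mathcal L^\circ|^{1/2}).$$

Take logarithms, apply Jensen's inequality to each factor, and use Lemma S1. □

### Proof of Theorem 3.1

Since $a<2+p/s$, we have $(\ell/n)^{1/a}=o(\delta_n)$. By (S1) and (S3), with probability $1-O(n^{-2})$ the first half of the sample lies in $\mathcal A$, $|v|\le1$, and $v$ oscillates by at most $1/z_0$ on each cell. Condition on such a first half.

Put $q=Ee^{-U/2}$ and $\tau=\ell J/n$. By Bernstein's inequality and (S3), with probability $1-O(n^{-2})$ every cell contains at least $n/(2BJ)$ points, $\min_iU_i\le1/\ell$, and

$$\sup_{\mathbf x}|T(\mathbf x)-qe^{-v(\mathbf x)/2}|\le C\{q/z_0+(q\tau)^{1/2}+\tau\}.\tag{S5}$$

The exceptional events contribute $O(\ell^2n^{-2})$ to the risk.

First, consider the dense branch. There $T\ge\ell^2\tau$, so (S5) forces $q\ge c\ell^2\tau$. Thus $\hat v=v-2\log q+O(1/\ell)$ uniformly, and $\hat\vartheta=\int v+O(1/\ell)$.

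Second, consider the sparse branch. Under (S5) it is entered only if $q\le C\ell^2\tau$. As $q$ is not random, we may assume this inequality.

Let $F$ be the law of $U$ restricted to $[0,\infty)$. Let $\pi$ be the image of
$$J1\{\mathbf x\sim\mathbf x'\}f_{\mathbf X}(\mathbf x)f_{\mathbf X}(\mathbf x')\,d\mathbf x\,d\mathbf x'$$
under $(v(\mathbf x),v(\mathbf x'))$. Its mass lies in $[1,B]$. By A2 and $a<a^*$,

$$\mathcal L(z_0)\ge e^{-1}P(U\le1/z_0)\ge c(\delta_n/\ell)^a\ge\delta_n^{a^*}e^{\sqrt\ell}.$$

So $(F,\pi)$ is a candidate. Independence of $U$ and $\mathbf X$, together with $\bar z=2-z$, gives $E\hat A_j=A_j$.

The kernel of the $U$-statistic $\hat A_j(z)$ is bounded by $CJ1\{\mathbf X_i\sim\mathbf X_{i'}\}e^{-(U_i+U_{i'})/2}$. Its second moment is $O(Jq^2)$, and its conditional mean given either argument has second moment $O(q^3)$. These bounds are uniform on the line. Hoeffding's variance formula yields

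$$E\|\hat A-A\|^2\le C\Big(\frac{q^3}n+\frac{Jq^2}{n^2}\Big)\le\frac{C\ell^9J^3}{n^4}\le\ell^C\delta_n^{8+p/s}=\ell^C\delta_n^{4a^*}.$$

The fitted candidate is within $2\|\hat A-A\|+\delta_n^{2a^*}$ of $A$. By Lemma S2, the untruncated estimate satisfies $|\hat\vartheta-\vartheta|\le\Xi$ for a random variable with
$$E\Xi^2\le\ell^Ce^{-4\sqrt\ell}=o(\ell^{-2}).$$

Moreover,

$$\vartheta=-\frac{\mathcal L'(z_0)}{\mathcal L(z_0)}+\frac{\int v\,e^{-z_0(v-v')-2v'}d\pi}{\int e^{-z_0(v-v')-2v'}d\pi}.$$

Since $\log\mathcal L$ is convex and nonpositive on $(0,\infty)$, the first term lies between $0$ and $z_0^{-1}\log\{1/\mathcal L(z_0)\}\le C/\ell$. The second equals $\int_\Theta vw$ for a probability density $w\le B^2e^6$.

Finally, in both branches $|\hat\vartheta-\int vw|\le C/\ell+\Xi$, where $w=1$ and $\Xi=0$ in the dense branch. Truncation to $[-1,1]$ preserves this bound. As $d_nv=\xi+\log(\mu_R/\tilde\mu_R)$,

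$$|\log(\hat\mu_R/\mu_R)|\le C\int_\Theta|\xi|+C\delta_n+d_n\Xi,\qquad\log(\hat\rho/\rho)=\xi-\log(\hat\mu_R/\mu_R).$$

Both logarithms are also $O(d_n)$, so (S2) proves the theorem. □

### Tools for the lower bounds

We use two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose that two priors lie in the class with probability tending to one, and that the total variation distance between their mixtures tends to zero. Suppose also that the target is within $o_P(\Delta_n)$ of two respective values that are $c\Delta_n$ apart. Then the minimax risk is at least a multiple of $\Delta_n$.

We may take the sample to be a Poisson process of mean size $n$. Indeed, a process of mean size $2n$ contains $n$ observations with probability tending to one, and $\Delta_{2n}\asymp\Delta_n$.

For a finite complex measure $\mu$ on a space $\mathcal X$, define $\mathsf P_\mu=e^{-\mu(\mathcal X)}\sum_j\mu^{\otimes j}/j!$ on finite configurations. This is the Poisson law when $\mu\ge0$. For $|\varphi|\le1$, the integral $\mathsf P_\mu\varphi$ is analytic in $\mu$, and

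$$|\mathsf P_\mu\varphi|\le\exp\{|\mu|(\mathcal X)-\Re\mu(\mathcal X)\}.\tag{S6}$$

Its derivative in a direction $\nu$ with $\nu(\mathcal X)=0$ is
$$\mathsf P'_\mu[\nu]\varphi=\int\nu(dx)\,\mathsf P_\mu\varphi(\cdot\cup\{x\}).$$

If $\mu\ge0$ and $r\in L^2(\mu)$, then $\mathsf P_{(1+r)\mu}$ has density $\mathcal E(r)=e^{-\int rd\mu}\prod_i\{1+r(x_i)\}$ with respect to $\mathsf P_\mu$. Direct calculation gives $E\mathcal E(r)=1$ and $E|\mathcal E(r)|^2=e^{\|r\|^2}$.

Let $\mathcal E'(r;r_0)$ be the derivative in direction $r_0$. By Cauchy's estimate, second derivatives of $\mathcal E$ in unit directions have $L^2$ norm at most $e^{(\|r\|+2)^2/2}$. Hence

$$\|\mathcal E'(r_1;r_0)-\mathcal E'(r_2;r_0)\|\le\|r_0\|\,\|r_1-r_2\|\exp\{4+\max(\|r_1\|^2,\|r_2\|^2)\}.\tag{S7}$$

**LEMMA S3.** *Let $0<\epsilon<1$ and $\beta=(\epsilon/30)^2$. For large $n$ there is a continuous $K$ on $[-\beta,0]\times[0,1/3]$ with $|K|\le n^\epsilon$ and $\int K(x,u)du=1$, such that every $H$ analytic on the closed unit disc satisfies*
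$$\Big|H(x)-\int_0^{1/3}K(x,u)H(u)\,du\Big|\le n^{-5}\max_{|u|\le1}|H(u)| .$$

*Proof.* Let $d=\lceil6\ell\rceil$, let $P_i$ be the Legendre polynomials, and put
$$K(x,u)=3\sum_{i=0}^d(2i+1)P_i(6x-1)P_i(6u-1).$$
This kernel reproduces polynomials of degree $d$. The bounds $|P_i|\le1$ on $[-1,1]$ and $|P_i(y)|\le(|y|+\sqrt{y^2-1})^i$ outside give $|K|\le3(d+1)^2e^{4d\sqrt\beta}\le n^\epsilon$. On $|u|\le1/3$, the Taylor remainder of $H$ after degree $d$ is at most $3^{-d}\max|H|/2$. The claim follows. □

### Proof of Theorem 3.2

*Step 1: constants.* Let $\Delta=c_1\Delta_n$, where $c_1$ is chosen last. Fix $\alpha\in(p/(4s),a-2)$ and $1<\gamma<\min(2,a-1)$. Put

$$\lambda=\Delta^\alpha,\qquad\kappa=\Delta/\ell,\qquad w=\kappa^{1/\gamma}.$$

Then $\ell\Delta=o(w)$. Choose $\epsilon\in(0,1)$ so small that

$$\Delta^{-p/s}\lambda^4n^{4\epsilon}\to0,\qquad\lambda\kappa n^{-\epsilon}/(\ell\Delta)^{a-1}\to\infty.\tag{S8}$$

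Take $\beta$ and $K$ from Lemma S3. Fix $A\ge1$ such that $\lambda^{\exp(A)}\le n^{-5}$ and $\lambda^{\exp(-A)}\ge n^{-\epsilon}$ for large $n$. None of these constants depends on $c_1$.

*Step 2: the efficiency laws.* On the real line define

$$G(u)=\lambda^{\exp(-u/\Delta)},\qquad f(u)=c_nG(u)(w^2+u^2)^{\gamma/2}e^{-u},$$

where $c_n$ makes $f_0=f1_{[0,\infty)}$ a probability density. Then $c_n\to1/\Gamma(\gamma+1)\in(1/2,1)$, and $G$ is increasing with $G(0)=\lambda$. The definitions give the following facts.

- For $|u|\le2\ell\Delta$, uniformly, $f(u)=c_n\kappa G(u)\{1+o(1)\}$.
- For $u\ge\ell\Delta$, we have $1-G=O(\ell/n)$ and $G'/G=o(1)$.
- The function $\bar f=f1_{[-A\Delta,\infty)}$ satisfies $\int(f-\bar f)\le n^{-5}$.

Put

$$\nu(u)=\frac{\lambda\kappa}{4n^\epsilon}\Big[1_{[-\beta\Delta,0)}(u)-1_{[0,\Delta/3]}(u)\int_{-\beta}^0K(x,u/\Delta)\,dx\Big].$$

Then $\int\nu=0$, $|\nu|\le\lambda\kappa/4$, and $|\nu|\le f/2$ on $[0,\infty)$. So $f_t=f_0+t\nu$ is a density for $t\in[0,1]$. We need three estimates, whose constants do not depend on $c_1$ or $t$.

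(a) *For complex $|\zeta|\le\Delta$, we have $\int f(u+\zeta)du=\int f$ and $\int|f(u+\zeta)|du\le\int f+C\Delta^2$.*

The function $f$ is analytic and decays rapidly in the strip $|\Im u|\le3\Delta/2$, so the equality follows by shifting the contour. For the inequality we may take $\zeta$ imaginary. Since $\cos1>1/e$, we have $|G(u+\zeta)|\le G(u+\Delta)$. By concavity,
$$|w^2+(u+\zeta)^2|^{\gamma/2}\le(w^2+u^2)^{\gamma/2}+\Delta^2|u|^{\gamma-2}.$$
The last term contributes $O(\Delta^2)$ because $\gamma>1$. Replacing $G(u+\Delta)$ by $G(u)$ costs $O(\kappa\ell\Delta)=O(\Delta^2)$ on $|u|\le\ell\Delta$, and $o(\Delta^2)$ elsewhere.

(b) *For $0\le y\le2A\Delta$, we have $\int\{f_t(u-y)-f_t(u)\}^2/f_t(u)\,du\le C\Delta^2$.*

The density $f_t$ vanishes below $-\beta\Delta$, is a constant at most $\lambda\kappa/4$ on $[-\beta\Delta,0)$, and has the order of $\kappa G$ on $[0,2\ell\Delta]$. Thus $f_t(u-y)\le Cf_t(u)$ for $u\le2\ell\Delta$, and this range contributes $O(\kappa\ell\Delta)$.

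For $u>2\ell\Delta$, we have $|f'/f|\le C(1+1/u)$ on $[u-y,u]$. That range contributes at most
$$Cy^2\int_{2\ell\Delta}^\infty(1+u^{-2})(\kappa+u^\gamma)e^{-u}du\le C\Delta^2 .$$

(c) *For $\chi=\nu$ and $\chi=f_t-\bar f$, we have $\int\chi^2(u-2A\Delta)/f_t(u)\,du\le C\Delta\kappa\lambda^2n^\epsilon$.*

Both functions are $O(\lambda\kappa)$ and supported in $[-A\Delta,\Delta]$. On $[A\Delta,(2A+1)\Delta]$ we have $f_t\ge c\kappa n^{-\epsilon}$, which gives the bound.

*Step 3: the priors.* Divide $\Theta$ into $N=h^{-p}$ cubes $C_j$, with $h\sim(M\Delta)^{1/s}$. Let $\phi_j$ and $\psi_j$ be rescaled translates of two fixed smooth functions with values in $[0,1]$. We require $\phi_j=1$ on $C_j$, $\psi_j=1$ on $\operatorname{supp}\phi_j$, and $\psi_j=0$ outside the concentric cube of side $3h$. Set

$$g=\sum_j(\theta_j\phi_j+\tau_j\psi_j),\qquad\theta_j,\tau_j\ \text{i.i.d. } N(0,\sigma^2),\qquad\sigma^2=\frac{4A^2\Delta^2}{\epsilon\ell}.$$

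With probability tending to one, all coefficients are at most $4A\Delta/\sqrt\epsilon$ in absolute value. A large constant $M$ then makes the $C^s$ norm of $g$ as small as we wish. With $M$ fixed, $nh^p\Delta^2/\ell$ tends to $M^{p/s}c_1^{2+p/s}$, which we can make as small as we wish through $c_1$.

Under hypothesis $b\in\{0,1\}$, let $\mathbf X$ be uniform and let $Z=-\log Y=g(\mathbf X)+U$, with $U\sim f_b$ independent of $\mathbf X$. Thus
$$\rho=e^{b\beta\Delta-g},\qquad R=e^{-U-b\beta\Delta}.$$

The density of $-\log R$ at $y\in(0,1]$ is at least $\lambda\kappa n^{-\epsilon}/4$ if $y\le2\ell\Delta$, and at least $cy^\gamma$ otherwise. By (S8) it is at least $cy^{a-1}$, with an absolute constant $c$. So A1–A4 hold with probability tending to one.

Since $g(\mathbf x_0)=o_P(\Delta)$ and $\int|\nu|=o(\Delta)$, the hypotheses separate both $\rho(\mathbf x_0)$ and $\mu_R$ by a multiple of $\Delta$. It remains to compare the mixtures.

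Fix a test $\varphi$, and write
$$\mu_g=nf_t\{z-g(\mathbf x)\}\,d\mathbf x\,dz,\qquad\nu_{j,g}=n1_{C_j}(\mathbf x)\,\nu\{z-g(\mathbf x)\}\,d\mathbf x\,dz .$$
The function $\Phi(t)=E_g\mathsf P_{\mu_g}\varphi$ has derivative $\Phi'(t)=\sum_jE_g\mathsf P'_{\mu_g}[\nu_{j,g}]\varphi$. We show that this tends to zero uniformly in $t$ and $\varphi$.

*Step 4: the first-order effect vanishes.* Let $\mu_g^j$ and $\bar\mu_g^j$ be $\mu_g$ with $f_t$ replaced over $\operatorname{supp}\phi_j$ by $f$ and $\bar f$, respectively. Then

$$E_g\mathsf P'_{\mu_g^j}[\nu_{j,g}]\varphi=n\int_{C_j}\int\nu(u)H_{\mathbf x}(u)\,du\,d\mathbf x,\qquad H_{\mathbf x}(u)=E_g\mathsf P_{\mu_g^j}\varphi\big(\cdot\cup\{(\mathbf x,g(\mathbf x)+u)\}\big).$$

Substitute $\theta_j-u$ for $\theta_j$. Since $\phi_j(\mathbf x)=1$,

$$H_{\mathbf x}(u)=E_g\Big[e^{u\theta_j/\sigma^2-u^2/(2\sigma^2)}\,\mathsf P_{\mu^j_{g-u\phi_j}}\varphi\big(\cdot\cup\{(\mathbf x,g(\mathbf x))\}\big)\Big].$$

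Now $u$ enters only through the exponential and through $f$, so $H_{\mathbf x}$ extends analytically to $|u|\le\Delta$. By (S6) and (a), on that disc
$$|H_{\mathbf x}|\le\exp\{\Delta^2/(2\sigma^2)+Cnh^p\Delta^2\}\le n$$
for small $c_1$. Lemma S3 gives $|\int\nu H_{\mathbf x}|\le n^{-4}$.

The positive measures $\mu_g^j$ and $\bar\mu_g^j$ differ by mass at most $n^{-4}$. Hence $E_g\mathsf P'_{\bar\mu_g^j}[\nu_{j,g}]\varphi=O(n^{-3})$, and

$$\Phi'(t)=\sum_jE_g\big(\mathsf P'_{\mu_g}-\mathsf P'_{\bar\mu_g^j}\big)[\nu_{j,g}]\varphi+O(n^{-2}).\tag{S9}$$

*Step 5: the remainder is small.* In the $j$th term of (S9), substitute $g_j=g+2A\Delta\psi_j$ for $g$. This introduces a Gaussian likelihood ratio $\Omega_j$, which depends only on $\tau_j$ and has $E\Omega_j^2=e^{4A^2\Delta^2/\sigma^2}=n^\epsilon$.

Write $\nu_{j,g_j}=r_0\mu_g$, $\mu_{g_j}=(1+r_1)\mu_g$ and $\bar\mu^j_{g_j}=(1+r_2)\mu_g$. In the coordinates $(\mathbf x,u)$ with $u=z-g(\mathbf x)$,

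$$r_0=1_{C_j}\frac{\nu(u-2A\Delta)}{f_t(u)},\qquad r_1=\frac{f_t(u-2A\Delta\psi_j)}{f_t(u)}-1,\qquad r_1-r_2=1_{\operatorname{supp}\phi_j}\frac{(f_t-\bar f)(u-2A\Delta)}{f_t(u)}.$$

By (b), $\|r_1\|^2\le Cnh^p\Delta^2\le\epsilon\ell/4$ for small $c_1$. By (c), both $\|r_0\|^2$ and $\|r_1-r_2\|^2$ are $O(\lambda^2n^\epsilon)=o(1)$.

Under the joint law of $g$ and the data, the $j$th term therefore equals $E(\varphi S_j)$, where
$$S_j=\Omega_j\{\mathcal E'(r_1;r_0)-\mathcal E'(r_2;r_0)\}.$$
We have $ES_j=0$, and (S7) gives $ES_j^2\le C\lambda^4n^{4\epsilon}$.

The residuals $\{(\mathbf X_i,Z_i-g(\mathbf X_i))\}$ form a Poisson process independent of all the coefficients of $g$. The variable $S_j$ depends only on $\tau_j$ and on this process over $\operatorname{supp}\psi_j$. So each $S_j$ is uncorrelated with all but a bounded number of the others. By Cauchy–Schwarz and (S8),

$$|\Phi'(t)|\le C(N\lambda^4n^{4\epsilon})^{1/2}+O(n^{-2})\to0 .\qquad\square$$

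### Proof of Theorem 3.3

*Step 1: a family with prescribed moments.* Fix $\alpha\in(0,a-2)$. Let $\Delta=c_1\Delta_n$, $\kappa=\Delta^{1+\alpha}$ and $\eta=n^{-3\epsilon}$, where $\epsilon\in(0,1)$ is so small that

$$\ell\Delta^\alpha n^\epsilon\to0,\qquad\kappa\eta^{2^p}/\Delta^{a-1}\to\infty.\tag{S10}$$

Take $\beta$ and $K$ from Lemma S3, and put $d=\lceil5/\epsilon\rceil$. As before, let $h\sim(M\Delta)^{1/s}$, with $M$ large and then $c_1$ small. Let $\{\phi_j\}$ be a smooth partition of unity on $\Theta$ by rescaled translates of a fixed bump at scale $h$, with at most $2^p$ nonzero terms at any point.

Give each index $j$ a *state* $(\theta_j,w_j)$. Here $\theta_j\in[0,d+2]$, and $w_j$ is a finitely supported measure on $[0,d+2]$ of mass at most $d+2$. Put $\rho_0=\exp(\Delta\sum_j\theta_j\phi_j)$.

Let $\mathbf X$ be uniform. Given $\mathbf X=\mathbf x$, let $Y$ have density

$$\kappa\int1\Big\{\log y\le\Delta\sum_jt_j\phi_j(\mathbf x)\Big\}\prod_{j:\,\phi_j(\mathbf x)>0}w_j(dt_j)\qquad\text{for }y>1,$$

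and density $1+P_{\mathbf x}(y)$ on $[0,1]$. Here $P_{\mathbf x}$ is the unique polynomial of degree at most $k$ for which

$$E(Y^i\mid\mathbf X=\mathbf x)=\rho_0^i(\mathbf x)/(i+1),\qquad i=0,\dots,k.$$

Solving this linear system shows that $P_{\mathbf x}$ is a sum of two terms. One is $O(\Delta)$, depends only on the $\theta_j$ and is entire in them. The other is $O(\kappa\Delta)$, depends only on the $w_j$ and is affine in each. In particular, the density is at least $1/2$ on $[0,1]$.

Call a state $\sigma=(\theta,w)$ *plain* if $w$ is supported in $[0,\theta]$. Writing $\langle t\rangle$ for the unit mass at $t$, define for plain $\sigma$
$$\sigma^b=(\theta,\ w+\eta\langle\theta+b\beta\rangle),\qquad b\in\{0,1\}.$$

Suppose that every state has this form, with the same $b$. Then the frontier is $\rho=e^{b\beta\Delta}\rho_0$, and $E(R^i\mid\mathbf X)=e^{-ib\beta\Delta}/(i+1)$ for $i\le k$. On $(1,\rho]$, an interval of length $O(\Delta)$, the density of $Y$ is at least $\kappa\eta^{2^p}$. By (S10) and the choice of $M$, the model belongs to $\Psi(a,k)$.

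*Step 2: changing one state.* Fix a test $\varphi$ and all states but one. Let $\Phi(\theta,w)$ be the expectation of $\varphi$ as a function of the remaining state.

Replacing $w$ by $w+\tau\langle t\rangle$ changes the intensity by $\tau$ times a signed measure of total variation $O(nh^p\kappa\Delta)=o(n^{-\epsilon})$. By (S6), $\Phi$ is analytic in $\tau$ and bounded by $e^2$ on $|\tau|\le n^\epsilon$. On $[0,1]$ it is therefore within $O(n^{-5})$ of a polynomial of degree $d$. Lagrange interpolation gives

$$\Phi(\theta,w+\eta\langle t\rangle)=\Phi(\theta,w)+\sum_{i=0}^d\gamma_i\,\Phi\big(\theta,w+\tfrac id\langle t\rangle\big)+O(n^{-5}),$$

where the $\gamma_i$ depend only on $\eta$ and $d$, are $O(\eta)$, and sum to zero.

Next, use (S6) and the inequality $|1+\zeta|-\Re(1+\zeta)\le|\zeta|^2/2$. They show that $|\Phi|\le\exp(Cnh^p\Delta^2)\le n$ when its first argument ranges over the complex unit disc about $\theta+\beta$. Lemma S3 gives

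$$\Phi(\theta,w')=\int_0^{1/3}K(-\beta,u)\,\Phi(\theta+\beta+u,w')\,du+O(n^{-4}).$$

Apply this to each term of the sum, with $t=\theta+b\beta$. For plain $\sigma$ whose $\theta$ and mass are at most $d$, we obtain

$$\Phi(\sigma^b)=\Phi(\sigma)+\int\Phi(\sigma')\,E_b(\sigma,d\sigma')+O(n^{-4}).\tag{S11}$$

The signed kernel $E_b$ is carried by plain states, and it raises $\theta$ and the mass of $w$ by at most one. It has total mass zero and total variation at most $C\eta n^\epsilon\le n^{-\epsilon}$. It does not depend on $\varphi$, on the index, or on the other states.

*Step 3: the priors.* Let $\pi_{0,0}=\pi_{1,0}$ be the unit mass at the state $(0,0)$. Recursively, let $\pi_{1,i+1}$ and $\pi_{0,i+1}$ be the positive and negative parts of $\pi_{0,i}E_0-\pi_{1,i}E_1$. The measures $\pi_{0,i}$ and $\pi_{1,i}$ have equal mass, at most $n^{-i\epsilon}$.

Let $\Pi_b$ be the normalized image of $\sum_{i=0}^d\pi_{b,i}$ under $\sigma\mapsto\sigma^b$. When (S11) is integrated, the terms telescope:

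$$\Big|\int\Phi\,d\Pi_0-\int\Phi\,d\Pi_1\Big|\le\Big|\int\Phi\,d(\pi_{1,d+1}-\pi_{0,d+1})\Big|+O(n^{-4})=O(n^{-4}).$$

Under hypothesis $b$, draw the states independently from $\Pi_b$. Switching their priors one at a time shows that the two mixtures are within $O(n^{-3})$ in total variation.

With probability tending to one $\rho_0(\mathbf x_0)=1$, so $\rho(\mathbf x_0)=e^{b\beta\Delta}$. Also $\mu_R=e^{-b\beta\Delta}/2$. Both targets are thus separated by a multiple of $\Delta$. □

### Proof of Corollary 3.1

Two standard two-point bounds remain. Both use uniform inputs and independent efficiency, so they apply to every $k$.

First, let $-\log R$ have the Gamma density with shape $a>2$ and unit scale. Its square root has a square-integrable derivative on $\mathbb R$, so a shift by $y$ has squared Hellinger distance $O(y^2)$. Compare $\log\rho=0$ with a smooth bump at $\mathbf x_0$ of height $c\delta_n$ and width $\delta_n^{1/s}$. The squared Hellinger distance for the sample is $O(nc^2\delta_n^{2+p/s})=O(c^2)$. A small $c$ gives a lower bound of order $\delta_n$.

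Second, take $\rho=1$ and $P(Y\ge1-t)=t^a$. Compare this with the law of $Y$ conditioned on $Y\le1-t_n$, where $t_n=(2n)^{-1/a}$, whose frontier is $1-t_n$. Both models satisfy A2, and the samples are within $nt_n^a=1/2$ in total variation. This gives a lower bound of order $n^{-1/a}$.

Together with Proposition 3.1 and Theorems 3.1–3.3, these bounds give the stated rates.

Finally, in every construction $\rho$ is smooth and $\|\rho-1\|_{C^s}$ can be made arbitrarily small, with prior probability tending to one. Multiply the outputs by the known function $\rho_*(\mathbf x)=1+c\sum_i\log x_i$, with $c$ small. This preserves total variation distances and the law of $(\mathbf X,R)$. The function $\rho_*$ is strongly concave on $\Theta$, and its partial derivatives are positive and bounded away from zero. For $s\ge2$, the frontiers $\rho_*\rho$ are therefore increasing and concave, and they satisfy A3. □
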